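# The Minimal Inner Dimension of the Doubly Randomized Distribution Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image with $n$ local features in $\mathbb R^d$ can be summarized by averaging $t$ random Fourier features and passing the average through a second random Fourier map. This is the doubly randomized distribution feature of Shan and Zhang. Existing guarantees either let $t$ tend to infinity, so that the maximum mean discrepancy is recovered, or take $t$ of order $nd$, so that the average determines the set. Classification first requires something else, namely that different *classes* of images remain different. We ask how small $t$ can be for this purpose.

For $d\ge2$ and classes with continuous densities, the answer is exactly $\min(n,d)$. With $d$ frequencies, any two classes almost surely have different mean features, however many local features an image has. Below the threshold there are two classes that no draw of the frequencies can distinguish. The separation is polynomial when the bandwidths are tuned, and for large $n$ this tuning is necessary. After an arbitrarily small jitter of the local features, the same threshold decides whether the averaged kernel is universal. The finiteness of the sample is essential: for true distributions, no finite $t$ suffices.

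## 1 Introduction

A common model treats the local features of an image as a sample from a distribution that varies from image to image. Shan and Zhang [14] represent such a sample by the mean of $t$ random Fourier features, called the randomized distribution feature (**RDF**). Applying $t'$ further random Fourier features to this mean gives their doubly randomized distribution feature (**DRDF**). The second level matters because the mean RDF of a class depends only on its pooled local features, and so ignores which of them occur in the same image.

Two details of the experiments in [14] motivate this paper. First, accuracy was found to depend more on the inner dimension $t$ than on $t'$. Second, similarity matrices were averaged over independent repetitions. For the RDF, averaging is the same as increasing $t$. For the DRDF it is not, since only $t$ frequencies ever meet inside one nonlinearity. Averaging removes the effect of $t'$ and leaves a different kernel for each $t$. This raises a question:

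> *What is the smallest inner dimension $t$ for which the DRDF can tell any two classes of images apart?*

One expects the answer to grow with the number $n$ of local features. A set has $nd$ degrees of freedom, and two classes may differ only in an interaction of all $n$ points. In fact the answer stops growing at $n=d$. For the ETH-80 setting of [14], where $n=576$ and $d=29$, an injective RDF needs at least $16{,}704$ frequencies, while the threshold for distinguishing classes is $29$.

Our contributions are as follows:

- We prove that the minimal inner dimension is $\min(n,d)$ for every $d\ge2$. The proof gives an explicit inversion formula.
- We prove that $t=d$ gives polynomial separation with tuned bandwidths. With a fixed inner bandwidth, this is impossible for $t\le n/(d+2)$.
- We show that the averaged DRDF kernel with jitter is universal on sets of size $n$ exactly when $t\ge\min(n,d)$.
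- We exhibit classes that the DRDF separates at every large sample size, but not in the limit of true distributions.

Section 2 discusses earlier work, and Section 3 fixes the definitions. Section 4 states the threshold and its quantitative forms. Section 5 applies them to learning, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2 Related works

Guarantees for features of this kind are of two types. The first type concerns *approximation*. Random Fourier features [13] were averaged over samples in [10, 14], and the resulting errors are bounded in [14, 16] and, for regression, in [19]. As $t\to\infty$, the expected DRDF similarity tends to a kernel that is universal on distributions [3]. Networks on measures are also universal when their inner width is unrestricted [12]. Zweig and Bruna [21] define function classes with a prescribed inner width and separate them at infinite width. These results do not identify what a fixed small $t$ loses.

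The second type concerns *injectivity*. Sum pooling followed by a nonlinear map is the Deep Sets model [20]. Amir et al. [1] prove that $2nd+1$ generic features with an analytic non-polynomial activation, such as the cosine, determine a multiset of $n$ points. At least $nd$ features are necessary. Even approximation by a single such model needs a pooled dimension that grows with $n$ [17, 18]. For our question, [1] gives the bound $2nd+1$, and an elementary moment argument, included in Proof 4, lowers it to $n$. We know of no earlier bound independent of $n$.

Our question is a nonlinear relative of the Cramér–Wold theorem [5]. A family of linear projections fails to determine a law when a homogeneous polynomial vanishes on its directions [6, 9], and our two non-uniqueness constructions use this principle. The closest work is by J. Lin [8], who showed, in connection with a problem of Aldous, that the one-point marginals of a random characteristic function need not determine the law of the random measure. The negative half of Theorem 5 is a version of this for $t$ frequencies. Our main result is that for *empirical* characteristic functions, a bounded number of frequencies does determine the law.

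Two further ingredients are borrowed. One real number can encode a multiset over a countable alphabet [1, 20], and analyticity turns one separating parameter into almost every parameter [4].

## 3 Preliminary

Table 1 collects the notation. Local features lie in $\mathcal X=[0,1]^d$, and any bounded domain can be placed in this cube by rescaling.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $S=(x_1,\dots,x_n)$ | Local features of an image |
| $P_S$ | Empirical distribution of $S$ |
| $p,q$ | Classes, given as densities on $\mathcal X^n$ |
| $\theta=\{(w_l,b_l)\}_{l=1}^t$ | Inner frequencies and phases |
| $\mu_\theta$, $I$ | RDF and DRDF |
| $K_t$, $\lVert\cdot\rVert_t$ | Averaged DRDF kernel and its discrepancy |

### 3.1 The two features

The RDF of a distribution $P$ is

$$\mu_\theta(P)=\sqrt{2/t}\,\Big(\int\cos(\langle w_l,x\rangle+b_l)\,dP(x)\Big)_{l=1}^t, \tag{1}$$

and we write $\mu_\theta(S)=\mu_\theta(P_S)$. The DRDF is

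$$I(S)=\sqrt{2/t'}\,\big(\cos(\langle v_k,\mu_\theta(S)\rangle+c_k)\big)_{k=1}^{t'}. \tag{2}$$

Here $w_l\sim\mathcal N(0,2\gamma\,\mathrm{Id})$, $v_k\sim\mathcal N(0,2\gamma'\,\mathrm{Id})$, and the phases $b_l,c_k$ are uniform modulo $2\pi$. All are independent. We call $\gamma,\gamma'>0$ the inner and outer bandwidths. Averaging the DRDF similarity over repetitions gives, in the limit,

$$K_t(S,T)=\mathbb E\langle I(S),I(T)\rangle=\mathbb E_\theta\exp\big(-\gamma'\|\mu_\theta(S)-\mu_\theta(T)\|^2\big), \tag{3}$$

which does not depend on $t'$.

### 3.2 Classes and their discrepancy

A function or measure on $\mathcal X^n$ is *symmetric* if it is invariant under permutations of the $n$ points. A *class* is a continuous symmetric probability density on $\mathcal X^n$. For example, draw a random density $P$ from a uniformly bounded family of continuous densities, and then draw $n$ independent points from $P$. This is the sampling model of [14], and it gives the class $\mathbb E\,P^{\otimes n}$. Our definition also allows dependence within an image.

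For a finite signed measure $\nu$ with compact support, put

$$\Psi_\nu(\theta,v)=\int e^{i\langle v,\mu_\theta(S)\rangle}d\nu(S),\qquad \|\nu\|_t^2=\iint K_t\,d\nu\,d\nu=\mathbb E_{\theta,v}|\Psi_\nu(\theta,v)|^2. \tag{4}$$

Thus $\|p-q\|_t^2$ is the expected squared distance between the mean DRDFs of two classes. Note that $\langle v,\mu_\theta(S)\rangle=\sum_jg(x_j)$, where $g$ ranges over

$$G_t=\Big\{\sum_{l=1}^ta_l\cos(\langle w_l,\cdot\rangle+b_l):\ a_l,b_l\in\mathbb R,\ w_l\in\mathbb R^d\Big\}.$$

**Lemma 1** *For any $t',\gamma,\gamma'$, the following are equivalent:*

*(a) $\|\nu\|_t>0$;*

*(b) for some $\theta$, the image of $\nu$ under $\mu_\theta$ is not the zero measure;*

*(c) $\int I\,d\nu\neq0$ almost surely.*

*If they hold for $t$, they hold for every larger inner dimension.*

## 4 The Minimal Inner Dimension

### 4.1 The exact threshold

**Theorem 1** *Let $d\ge2$ and $n\ge1$, and let $t',\gamma,\gamma'$ be arbitrary.*

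*(i) If $t\ge\min(n,d)$, then any two distinct classes $p,q$ satisfy $\|p-q\|_t>0$, and almost surely*

$$\mathbb E_{S\sim p}\,I(S)\ne\mathbb E_{S\sim q}\,I(S).$$

*(ii) If $t<\min(n,d)$, there are two distinct classes under which $\mu_\theta(S)$ has the same law for every $\theta$. Both have the form $\mathbb E\,P^{\otimes n}$, with $P$ smooth and positive.*

*For $d=1$, the conclusion of (i) holds when $t\ge\min(n,2)$.*

Part (i) applies to a single draw, even with $t'=1$. In part (ii), every classifier applied to the RDF has error $1/2$ under equal priors, even if the frequencies are learned.

The proof of (i) finds a bag of words inside the RDF. Write $x_j=(s_j,y_j)$ with $s_j\in[0,1]$ and $y_j\in[0,1]^{d-1}$. One coordinate of the RDF serves as a quantizer: when it is close to its maximum, every $s_j$ is close to a grid point. On this event, the leading part of a second coordinate encodes the whole histogram of the $s_j$. The small remainders of this coordinate and of the other $d-2$ are nearly linear in $y$. They reveal the partial Fourier transform

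$$\hat\nu(s,\xi)=\int_{[0,1]^{n(d-1)}}e^{i\langle\xi,y\rangle}\nu(s,y)\,dy .$$

The leading digits of the grid points select $s$, and their trailing digits select $\xi$.

To state this precisely, let $\omega_\nu(r)$ be the supremum of $|\nu(s,y)-\nu(s',y)|$ over all $y$ and all $\|s-s'\|_\infty\le r$.

**Lemma 2 (inversion)** *Let $d\ge2$. There is $C=C(n,d)$ such that, for each integer $Q\ge2$, some $\theta$ with $d$ frequencies of norm at most $7Q^d$ has the following property. Given $s^\circ\in[0,1]^n$, $\xi\in\mathbb R^{n\times(d-1)}$ and $\tau\ge\max(1,\|\xi\|_\infty)$, there is $h:\mathbb R^d\to\mathbb C$, with supremum norm and Lipschitz constant at most $\tau Q^C$, such that every continuous symmetric function $\nu$ on $\mathcal X^n$ satisfies*

$$\Big|\int h(\mu_\theta(S))\,\nu(S)\,dS-\hat\nu(s^\circ,\xi)\Big|\le\omega_\nu(1/Q)+\frac{20nd\,\tau\|\nu\|_\infty}{Q}. \tag{5}$$

Images often have different numbers of local features, and this costs nothing.

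**Corollary 1** *Let $t\ge d\ge2$. Theorem 1(i) also holds for classes whose size $n$ is random and bounded, with a continuous symmetric density for each size. The size need not be observed.*

### 4.2 The size of the separation

The frequencies in Lemma 2 are polynomial in the resolution $Q$. This makes Theorem 1 quantitative.

**Theorem 2** *Let $t\ge d\ge2$ and $L\ge1$. There is $C=C(n,d,t,L)$ with the following property. For each $\varepsilon\in(0,1/2]$ one can choose $\gamma=\gamma'\le\varepsilon^{-C}$ so that all $L$-Lipschitz classes $p,q$ satisfy*

$$\|p-q\|_\infty\ge\varepsilon\quad\Longrightarrow\quad\|p-q\|_t\ge\varepsilon^{C}. \tag{6}$$

The squared distance between the mean DRDFs is at most $8$, so it is at least $\varepsilon^{2C}/2$ with probability at least $\varepsilon^{2C}/16$. Hence polynomially many repetitions and images suffice to detect the difference. The exponent depends on $n$ and $d$, and we have not tried to optimize it.

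In [14] the inner bandwidth is fixed by the median heuristic. The next result shows that a small inner dimension then has a price, which tuning the outer bandwidth does not remove.

**Theorem 3** *Let $d\ge2$ and $t\le n/(d+2)$, and fix $\gamma$. For every integer $k\ge1$ there is a sequence of pairs of distinct $1$-Lipschitz classes $p,q$ along which $\varepsilon=\|p-q\|_\infty\to0$ and*

$$\sup_{\gamma'\le\varepsilon^{-k}}\|p-q\|_t=o(\varepsilon^{k}). \tag{7}$$

### 4.3 Summary of the results

The two dimensions of the DRDF play different roles. A small $t'$ can always be compensated by repetition. An inner dimension below $\min(n,d)$ loses information that no averaging restores. From $t=d$ on, all classes are separated, and the separation is polynomial if high frequencies are allowed. At a fixed inner bandwidth, polynomial separation requires $t$ to grow linearly with $n$. This asymmetry is consistent with the greater sensitivity to $t$ reported in [14].

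## 5 Application

### 5.1 Image classification

Consistency of a kernel classifier is usually derived from universality, which involves singular measures as well as densities. A small jitter bridges this gap. Let $\sigma$ be any continuous, compactly supported probability density on $\mathbb R^d$, and define

$$K_t^\sigma(S,T)=\mathbb E\,K_t(S+\zeta,T+\zeta'),\qquad \zeta,\zeta'\sim\sigma^{\otimes n}\ \text{independent}. \tag{8}$$

This is the averaged similarity when the local features are perturbed afresh in each repetition.

**Theorem 4** *Let $d\ge2$. The functions $K_t^\sigma(\cdot,T)$, $T\in\mathcal X^n$, span a uniformly dense subspace of the continuous symmetric functions on $\mathcal X^n$ if and only if $t\ge\min(n,d)$.*

By [15], a suitably regularized support vector machine with kernel $K_d^\sigma$ is therefore universally consistent on images of size $n$. No density assumption is needed here.

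### 5.2 Learning problems on distributions

The empirical RDF is usually viewed as a noisy estimate of the RDF of the true distribution. For our question, the estimate can carry information that its limit lacks.

**Theorem 5** *For every $d$ and $t$ there are two laws $\Pi_+,\Pi_-$ of a smooth positive random density $P$ on $\mathcal X$ such that:*

*(i) for every $\theta$, the vector $\mu_\theta(P)$ has the same law under $\Pi_+$ and $\Pi_-$;*

*(ii) if $t\ge\max(d,2)$, then for every $n>t$ the classes $\mathbb E_{\Pi_\pm}P^{\otimes n}$ almost surely have different mean DRDFs.*

In particular, $K_t$ is not universal on distributions for any finite $t$, although its limit is [3].

## 6 Conclusion and Discussion

For $d\ge2$, the DRDF distinguishes all classes with continuous densities exactly when its inner dimension is at least $\min(n,d)$. The same number decides universality with jitter. The mechanism is the finiteness of the sample, which lets one Fourier coordinate quantize all local features at once.

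Two cases are not settled here. For $d=1$ and large $n$, two frequencies suffice, and we do not know whether one does. For $d\le t<n$, we do not know whether $K_t$ is universal without jitter, because Lemma 2 inspects a measure only near a grid. That lemma also relies on rare events, so our results describe what the feature can express and do not recommend $t=d$ in practice.

## APPENDIX

**Proof 1 (to Lemma 1)** The function $\Psi_\nu(\theta,\cdot)$ is the Fourier transform of the image of $\nu$ under $\mu_\theta$. So (b) says that $\Psi_\nu\not\equiv0$. Since $\nu$ has compact support, $\Psi_\nu$ is real analytic in $(\theta,v)$. It therefore vanishes either identically or only on a null set.

In the first case (a) and (c) fail. In the second case (a) follows from eq. (4). Also (c) holds, because the first coordinate of $\int I\,d\nu$ is $\sqrt{2/t'}\,\mathrm{Re}(e^{ic_1}\Psi_\nu(\theta,v_1))$ with $c_1$ uniform. The last assertion follows from $G_t\subset G_{t+1}$. ■

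**Proof 2 (to Lemma 2)** We use Nazarov's inequality [11]. There is an absolute constant $c_0\ge1$ such that, if $f(\alpha)=\sum_{k=1}^ra_ke^{im_k\alpha}$ with distinct integers $m_k$, and $E\subset[0,2\pi]$ has normalized measure $|E|>0$, then

$$\sum_k|a_k|\le(c_0/|E|)^{r-1}\sup_E|f|. \tag{9}$$

Set

$$N=Q^d,\qquad\Delta=(2c_0QN^{2n+1})^{-4n},\qquad\eta=\frac{\Delta}{30n},\qquad\delta=\eta^2 .$$

*Step 1: the frequencies.* Let $m,m'\in\{0,\dots,N-1\}^n$ not be permutations of each other. The function $f(\alpha)=\sum_j\cos(\alpha m_j)-\sum_j\cos(\alpha m'_j)$ has at most $4n$ nonzero Fourier coefficients, whose moduli sum to at least $1$. By eq. (9), the set $\{|f|<\Delta\}$ has normalized measure at most $c_0\Delta^{1/(4n)}$.

There are at most $N^{2n}$ pairs, so the union of these sets has normalized measure at most $1/(2QN)$. Choose $\alpha_1$ outside this union in the interval $[2\pi/Q,\ 2\pi/Q+2\pi/(QN)]$. Put $\alpha_l=2\pi/Q^l$ for $2\le l\le d-1$, and $H_l(m)=\sum_j\cos(\alpha_lm_j)$. Then every $\alpha_l\le2\pi$, and

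$$|H_1(m)-H_1(m')|\ge\Delta\quad\text{unless $m'$ is a permutation of $m$}. \tag{10}$$

With $u_j=Ns_j-\frac12$, define

$$A(S)=\sum_j(1-\cos2\pi u_j),\qquad B_l(S)=\sum_j\cos(\alpha_lu_j+\eta y_{jl}),\quad1\le l\le d-1 .$$

These are affine functions of the $d$ coordinates of $\mu_\theta(S)$, where $\theta$ has frequencies $(2\pi N,0)$ and $(\alpha_lN,\eta e_l)$ and phases $-\pi$ and $-\alpha_l/2$. All frequencies have norm at most $7N$.

*Step 2: the grid point.* Choose $\beta_{jl}\in[0,2\pi)$ with $\tau\sin\beta_{jl}=\xi_{jl}$. Define $m_j=\sum_{l=1}^da_{jl}Q^{l-1}$ by the digits

$$a_{jl}=\lfloor Q\beta_{jl}/2\pi\rfloor\quad(l<d),\qquad a_{jd}=\min(\lfloor Qs_j^\circ\rfloor,Q-1).$$

The fractional part of $m_j/Q^l$ lies in $[a_{jl}/Q,(a_{jl}+1)/Q)$. For $l<d$ it follows that $\alpha_lm_j$ is within $4\pi/Q$ of $\beta_{jl}$ modulo $2\pi$, where half of this allowance covers the perturbation of $\alpha_1$. Hence

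$$|\tau\sin(\alpha_lm_j)-\xi_{jl}|\le4\pi\tau/Q. \tag{11}$$

The case $l=d$ shows that every $s$ in the cell $C_m=\prod_j[m_j/N,(m_j+1)/N]$ satisfies $\|s-s^\circ\|_\infty\le1/Q$.

*Step 3: the test function.* Let $\varphi(r)=\max(0,1-|r|)$. Let $\psi(r)$ equal $1$ for $|r|\le1/3$ and $0$ for $|r|\ge2/3$, and be linear in between. Define a function of $\mu_\theta(S)$ by

$$h_0=\varphi\Big(\frac A{\delta^2}\Big)\,\psi\Big(\frac{B_1-H_1(m)}\Delta\Big)\exp\Big(-\frac{i\tau}\eta\sum_{l=1}^{d-1}(B_l-H_l(m))\Big).$$

Suppose that $s\in C_{m'}$ and $A\le\delta^2$. Since $1-\cos2\pi r\ge8r^2$ for $|r|\le1/2$, we have $|u_j-m_j'|\le\delta$ for all $j$. Therefore

$$|B_1-H_1(m')|\le n(2\pi\delta+\eta)\le\Delta/3 .$$

By eq. (10), the factor $\psi$ equals $1$ if $m'$ is a permutation of $m$, and $0$ otherwise.

Now take $m'=m$. Taylor's formula gives

$$\big|\cos(\alpha_lu_j+\eta y_{jl})-\cos(\alpha_lm_j)+\eta y_{jl}\sin(\alpha_lm_j)\big|\le2\pi\delta+\eta^2/2\le7\eta^2 .$$

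Together with eq. (11) and $\eta\le1/Q$, this shows that the exponential factor in $h_0$ differs from $e^{i\langle\xi,y\rangle}$ by at most

$$nd\,\tau(7\eta+4\pi/Q)\le20nd\,\tau/Q. \tag{12}$$

*Step 4: integration.* Let $M$ be the number of distinct permutations of $m$. Put

$$V=M\int_{C_m}\varphi(A/\delta^2)\,ds,\qquad h=h_0/V .$$

By Step 3, only the $M$ permuted copies of $C_m$ contribute to $\int h(\mu_\theta(S))\nu(S)\,dS$. By symmetry they contribute equally. So this integral is a weighted average of $\hat\nu(s,\xi)$ over $s\in C_m$, up to an error of at most $\|\nu\|_\infty$ times the bound (12). Each averaged value is within $\omega_\nu(1/Q)$ of $\hat\nu(s^\circ,\xi)$. This proves eq. (5).

Finally, $A\le\delta^2/2$ whenever all $|u_j-m_j|\le\delta/(2\pi\sqrt n)$, so

$$V\ge\tfrac12\big(\delta/(\pi\sqrt n\,N)\big)^n. \tag{13}$$

Thus $1/V$, $1/\delta$, $1/\Delta$ and $1/\eta$ are bounded by powers of $Q$ whose exponents depend only on $n$ and $d$. The stated bounds on $h$ follow. ■

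The next lemma adapts the principle of [6, 8, 9] to random densities.

**Lemma 3** *Let $f_1,\dots,f_J$ be linearly independent smooth real functions with zero integral, supported in the interior of $\mathcal X$. Let $R$ be a nonzero real homogeneous polynomial of degree $r\ge1$ in $J$ variables. There are two laws $\Pi_\pm$ of a positive density $P_z=1+\sum_kz_kf_k$, with $z$ bounded, such that:*

*(a) $\mathbb E_{\Pi_+}F(\int uP_z)=\mathbb E_{\Pi_-}F(\int uP_z)$ for every entire function $F$ and every continuous $u:\mathcal X\to\mathbb C$ with $R(\int uf_1,\dots,\int uf_J)=0$;*

*(b) the classes $\mathbb E_{\Pi_\pm}P_z^{\otimes n}$ are distinct for every $n\ge r$.*

**Proof 3 (to Lemma 3)** Let $\chi$ be a smooth probability density on $\mathbb R^J$, supported so close to $0$ that $P_z>0$ on its support. The function $R(\partial)\chi$ has integral zero, and its Fourier transform shows that it is nonzero. Take its normalized positive and negative parts as the two laws of $z$. Integration by parts gives, with a constant $c\ne0$ and for every smooth $\Phi$,

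$$\mathbb E_{\Pi_+}\Phi(z)-\mathbb E_{\Pi_-}\Phi(z)=c\int\chi\,R(\partial)\Phi .$$

For $\Phi(z)=F(\int uP_z)$ we have $R(\partial)\Phi=R(\int uf_1,\dots,\int uf_J)\,F^{(r)}(\int uP_z)=0$. This proves (a).

For $\Phi=R=\sum_\alpha R_\alpha z^\alpha$ we have $R(\partial)R=\sum_\alpha\alpha!\,R_\alpha^2>0$. So the two laws differ in a moment of order $r$. Since $1,f_1,\dots,f_J$ are linearly independent, there are continuous $u_k$ with $\int u_kP_z=z_k$. The moment $\mathbb E\,z_{k_1}\cdots z_{k_r}$ is then the expectation of $u_{k_1}(x_1)\cdots u_{k_r}(x_r)$ under the class. This proves (b). ■

**Proof 4 (to Theorem 1)** (i) Let $\nu$ be a continuous symmetric function whose image under every $\mu_\theta$ vanishes. By Lemma 1, it suffices to show that $\nu=0$ in the two cases $t=d$ and $t=n$.

If $t=d$, the integral in eq. (5) is zero. Letting $Q\to\infty$ gives $\hat\nu(s^\circ,\xi)=0$ for all $s^\circ$ and $\xi$, so $\nu=0$.

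If $t=n$, let $\lambda=\int P_S^{\otimes n}\,\nu(S)\,dS$. The product of the $n$ coordinates of $\mu_\theta$ has zero integral against $\nu$. Hence $\lambda$ annihilates every function $\prod_l\cos(\langle w_l,x_l\rangle+b_l)$, and so $\lambda=0$. But $\lambda$ is the sum of $(n!/n^n)\nu$ and a measure carried by the null set where two points coincide. Therefore $\nu=0$.

For $d=1$, the case $t=n$ is unchanged. For $t=2$, repeat Proof 2 with $N=Q$, with the two statistics $A$ and $B_1=\sum_j\cos(\alpha_1u_j)$, and without the exponential factor. The resulting integral is within $\omega_\nu(1/Q)$ of $\nu(s^\circ)$, so again $\nu=0$.

(ii) Put $r=t+1\le\min(n,d)$. Take nonzero smooth functions $\phi_1,\dots,\phi_r$ with disjoint supports in the interior of $\mathcal X$. The $r^2$ functions $f_{jk}=\partial_k\phi_j$, $1\le j,k\le r$, have zero integral. They are linearly independent, because a nonzero compactly supported function cannot be constant along a direction. Apply Lemma 3 with $R=\det$. By (b), the two classes are distinct.

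Let $g\in G_t$ and $u=e^{ig}$. At every point, $\nabla u$ lies in the complex span of $w_1,\dots,w_t$. Hence the $r\times r$ matrix with entries

$$\int uf_{jk}=-\int\phi_j\,\partial_ku \tag{14}$$

has rank at most $t$, and its determinant is zero. By (a) with $F(a)=a^n$, the expectation of $\exp(i\sum_jg(x_j))$ is the same in both classes. These expectations give the characteristic function of $\mu_\theta(S)$ for every $\theta$. ■

**Proof 5 (to Corollary 1)** Lemma 1 holds unchanged on a finite disjoint union of the spaces $\mathcal X^n$, so we may take $t=d$. Write the difference of the two classes as $(\nu_n)_n$, and suppose that its image under every $\mu_\theta$ vanishes. Let $n$ be the smallest size with $\nu_n\ne0$, and take $\theta$ and $h$ from Proof 2 for this $n$.

For a set $S$ of size $n'>n$, the condition $h(\mu_\theta(S))\ne0$ forces

$$\frac1{n'}\sum_{j=1}^{n'}(1-\cos2\pi u_j)\le\frac{\delta^2}n .$$

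This event has volume $O(\delta^{n'})$. By eq. (13), $|h|=O((N/\delta)^n)$. The larger sizes therefore contribute $O(\delta N^n)$, which tends to $0$ as $Q\to\infty$. Now eq. (5) gives $\hat\nu_n=0$, a contradiction. ■

**Lemma 4** *Fix a cube in $\mathbb R^k$. There is $C$ such that the following holds for all $M\ge2$. Let $\lambda$ be a signed measure on the cube with total variation at most $M$. Suppose that $|\int h\,d\lambda|\ge1/M$ for some $h$ with supremum norm and Lipschitz constant at most $M$. Then $|\int e^{i\langle v,z\rangle}d\lambda(z)|\ge M^{-C}$ for some $v$ with $\|v\|\le M^C$.*

**Proof 6 (to Lemma 4)** Extend $h$ periodically by reflection in the faces of the cube. Its Fejér mean of order $D$ in each variable approximates it uniformly within $O(MD^{-1/2})$. For some $D=O(M^6)$, this error is at most $1/(2M^2)$. The integral of the Fejér mean against $\lambda$ then has modulus at least $1/(2M)$. The mean is a sum of at most $(2D+1)^k$ exponentials, with frequencies $O(D)$ and coefficients bounded by $M$. One of them gives $v$. ■

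**Proof 7 (to Theorem 2)** Here $C$ denotes constants that depend only on $n,d,t,L$ and may change from one occurrence to the next. Since $\varepsilon\le1/2$, multiplicative constants can be absorbed into powers of $\varepsilon$.

The function $\nu=p-q$ is $2L$-Lipschitz with zero integral, so $\|\nu\|_\infty\le2L\sqrt{nd}$. Choose $(s^\circ,y^\circ)$ with $|\nu(s^\circ,y^\circ)|\ge\varepsilon$. Within distance $\varepsilon/(4L)$ of $y^\circ$, the function $\nu(s^\circ,\cdot)$ has constant sign and modulus at least $\varepsilon/2$. Apply Lemma 4 to $\nu(s^\circ,y)\,dy$ and the test function $\max(0,1-4L\|y-y^\circ\|/\varepsilon)$. We obtain $\xi$ with

$$\|\xi\|\le\varepsilon^{-C},\qquad|\hat\nu(s^\circ,\xi)|\ge\varepsilon^C .$$

Put $\tau=\max(1,\|\xi\|_\infty)$. Choose $Q\le\varepsilon^{-C}$ so large that the right side of eq. (5) is at most $|\hat\nu(s^\circ,\xi)|/2$. Apply Lemma 4 again, to the function $h$ of Lemma 2 and the image of $\nu$ under $\mu_\theta$. This image has total variation at most $2$ and is supported in $[-1,1]^d$. If $t>d$, pad $\theta$ and the resulting $v$ with zeros and multiply $v$ by $\sqrt{t/d}$. For a constant $C_1$, we obtain a point with

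$$\|(\theta,v)\|\le\varepsilon^{-C_1},\qquad|\Psi_\nu(\theta,v)|\ge\varepsilon^{C_1}.$$

The gradient of $\Psi_\nu$ is bounded by $C(1+\|v\|)$. Hence $|\Psi_\nu|\ge\varepsilon^{C_1}/2$ on a ball of radius $\varepsilon^C$ about this point. Take $\gamma=\gamma'=\varepsilon^{-2C_1}$, which does not depend on $p$ or $q$. The density of the random parameters, with phases read modulo $2\pi$, is at least $\varepsilon^C$ on this ball. Now eq. (4) gives eq. (6). ■

**Proof 8 (to Theorem 3)** We use the standard dimension theory of semialgebraic sets [2, Section 2.8]. Let $D=14k$, and let $\mathcal G$ consist of the degree-$D$ Taylor polynomials at $0$ of the functions in $G_t$, with constant terms removed. This cone is the image of a polynomial map in the $t(d+2)$ variables $(a_l\cos b_l,\,a_l\sin b_l,\,w_l)_l$. Its closure therefore has dimension at most $n$. The elements of unit coefficient norm in that closure form a compact semialgebraic set $\mathcal G_1$ of dimension at most $n-1$.

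*Step 1: an invisible direction.* Write $\Phi_g(S)=\sum_jg(x_j)$. Each $g\in\mathcal G_1$ is nonconstant, so its critical set has dimension at most $d-1$. Hence the set of $S$ with $\nabla\Phi_g(S)=0$ for some $g\in\mathcal G_1$ has dimension at most $(n-1)+n(d-1)<nd$. Choose $S^\circ$ outside this set, in the interior of $\mathcal X^n$ and with distinct points.

The cone $\{a\nabla\Phi_g(S^\circ):a\in\mathbb R,\ g\in\mathcal G_1\}$ has dimension at most $n<nd$. Choose a unit vector $\xi\in\mathbb R^{nd}$ outside it. By compactness and homogeneity, there are $c>0$ and an open ball $U\subset\mathcal X^n$ about $S^\circ$ with

$$\|a\nabla\Phi_g(S)+\lambda\xi\|\ge c(|a|+|\lambda|)\qquad(S\in U,\ g\in\mathcal G_1,\ a,\lambda\in\mathbb R).$$

Shrink $U$ so that its permuted copies are disjoint. After division by $|a|+|\lambda|$, the phases $a\Phi_g+\lambda\langle\xi,\cdot\rangle$ have uniformly bounded derivatives of each order, and their gradients have norm at least $c$. Repeated integration by parts [7, Theorem 7.7.1] gives, for each $\chi\in C_c^\infty(U)$ and each $M$,

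$$\sup_{g\in\mathcal G}\Big|\int\chi(S)\,e^{i\Phi_g(S)+i\lambda\langle\xi,S\rangle}dS\Big|=O(|\lambda|^{-M}). \tag{15}$$

*Step 2: the classes.* Fix a real $\chi\in C_c^\infty(U)$ with $\chi(S^\circ)=1$. For small $\rho>0$, let $\nu$ be the sum of the permuted copies of

$$\rho^5\,\partial_\xi\Big[\chi(S/\rho)\sin\frac{\langle\xi,S\rangle}{\rho^2}\Big]=\rho^3\chi(S/\rho)\cos\frac{\langle\xi,S\rangle}{\rho^2}+\rho^4(\partial_\xi\chi)(S/\rho)\sin\frac{\langle\xi,S\rangle}{\rho^2}.$$

It has zero integral, Lipschitz constant $O(\rho)$, and supremum norm of order $\rho^3$. So $p=1+\nu$ and $q=1$ are $1$-Lipschitz classes for small $\rho$, with $\varepsilon\asymp\rho^3$.

*Step 3: the discrepancy.* Let $\gamma'\le\varepsilon^{-k}$. Outside an event of probability $O(e^{-c'/\rho})$ for some $c'>0$, we have $\|v\|\le\rho^{-3k}$ and $\|w_l\|\le\rho^{-1/2}$ for all $l$. Let $g\in G_t$ correspond to such parameters. The function $x\mapsto g(\rho x)$ lies in $G_t$ and has frequencies of norm at most $\rho^{1/2}$. On $\mathcal X$ it therefore equals a constant plus an element of $\mathcal G$, up to an error

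$$O(\rho^{-3k+(D+1)/2})=O(\rho^{4k}).$$

Rescale $S$ by $\rho$, and apply eq. (15) to $\chi$ and $\partial_\xi\chi$ with $\lambda=\pm1/\rho$. This gives $|\Psi_\nu(\theta,v)|=O(\rho^{4k})$. On the exceptional event, $|\Psi_\nu|\le2$. By eq. (4), $\|\nu\|_t=O(\rho^{4k})=o(\varepsilon^k)$, uniformly in $\gamma'$. ■

**Proof 9 (to Theorem 4)** By the Hahn–Banach theorem, density fails exactly when some nonzero symmetric finite signed measure $\nu$ on $\mathcal X^n$ annihilates every $K_t^\sigma(\cdot,T)$. Since the kernel is positive semidefinite, this condition on $\nu$ is equivalent to

$$\iint K_t^\sigma\,d\nu\,d\nu=\|\nu*\sigma^{\otimes n}\|_t^2=0 .$$

Let $t\ge\min(n,d)$ and $\nu\neq0$. The function $\nu*\sigma^{\otimes n}$ is continuous, symmetric and compactly supported. It is nonzero, since its Fourier transform is a product of two nonzero entire functions. The family $G_t$ is invariant under translations and dilations, so Proof 4(i) applies on a larger cube. It gives $\|\nu*\sigma^{\otimes n}\|_t>0$.

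Let $t<\min(n,d)$, and let $\nu$ be the difference of the two classes in Proof 4(ii). For $g\in G_t$, put $u(x)=\int e^{ig(x+\zeta)}\sigma(\zeta)\,d\zeta$. Its gradient again lies in the complex span of the $w_l$, so the matrix in eq. (14) is singular. Lemma 3(a) gives $\int\prod_ju(x_j)\,d\nu=0$. Hence $\Psi_{\nu*\sigma^{\otimes n}}\equiv0$, and density fails. ■

**Proof 10 (to Theorem 5)** Let $\phi\ne0$ be smooth and supported in the interior of $\mathcal X$, and let $\mathcal L$ be the Laplacian. The functions $f_k=\mathcal L^k\phi$, $1\le k\le2t+1$, have zero integral. Their Fourier transforms show that they are linearly independent. Apply Lemma 3 with the Hankel determinant $R(z)=\det(z_{j+k-1})_{j,k=1}^{t+1}$, a nonzero homogeneous polynomial of degree $t+1$.

For $g\in G_t$, integration by parts gives

$$\int gf_k=\sum_{l=1}^t\kappa_l\,(-\|w_l\|^2)^k,\qquad\kappa_l=a_l\int\cos(\langle w_l,x\rangle+b_l)\,\phi(x)\,dx .$$

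The Hankel matrix of this sequence is a sum of $t$ matrices of rank at most one, so $R$ vanishes on it. Lemma 3(a), with $u=g$ and $F(a)=e^{ia}$, shows that the two characteristic functions of $\mu_\theta(P)$ agree. This proves (i).

By Lemma 3(b), the two classes are distinct for every $n\ge t+1$. Theorem 1 then gives (ii). ■
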